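# Compressed Blind-Deconvolution Requires Fourier Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse multichannel blind deconvolution can be solved from a few Fourier samples per channel. It has been asked whether more general compression filters, such as random or learned ones, can achieve similar rates. We show that they cannot, by proving a structure theorem for all linear compression schemes. Suppose that the source is arbitrary and that the total number of measurements is below the length $M_x$ of the sparse filters by a fixed fraction. Then the scheme has a core of measurements that are combinations of a common set of generalized Fourier samples. For typical filters with at least logarithmically many taps, all the other measurements are useless for identification. At high compression, the number of frequencies is at most $1+o(1)$ times the number of core measurements. For two channels with a fixed number $L$ of taps, we show that non-Fourier compression needs order $M_x^{1-1/(2L)}$ measurements, and that subsampling attains this order. For a filter followed by truncation, we show that identification of two channels from fewer than $M_x$ samples each forces the filter to be an exponential polynomial away from its ends.

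## I. Introduction

Receivers in radar, sonar, and ultrasound systems observe one unknown pulse through several channels, each consisting of a few reflections. Recovering the channels from these observations is the sparse multichannel blind-deconvolution (S-MBD) problem. Since the cost of a receiver grows with the number of samples it takes, each received signal should be compressed before it is digitized.

Xu et al. [1] identified non-sparse channels of length $M_x$ from order $M_x$ consecutive samples by cross-convolution. Mulleti et al. [2] showed that $2L^2$ Fourier samples from two channels identify $L$-sparse filters. These samples can be acquired with a sum-of-sincs (SoS) filter [3], whose impulse response is a sum of exponentials. Random compression has been studied for short pulses [4] and for autoregressive responses [5], where the source has few parameters. Other guarantees for S-MBD use uncompressed measurements [6].

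Tolooshams et al. [7] asked whether the SoS form can be dropped, so that the compression filter may be designed freely or learned. They gave a spark condition under which a general filter suffices, at the price of $2L^2+M_x-1$ measurements per channel. Their lower bound, like that of [2], is $2L$. This left open whether the additional $M_x$ measurements come from the analysis, from the use of a single filter, or from the problem itself. With a known source, generic measurements are as good as Fourier samples, so one might expect the extra term to be removable. We are not aware of an earlier result that restricts the form of a successful compression operator.

### A. Contributions

- We prove that any linear scheme with $\kappa<(1-\varepsilon)M_x$ measurements in total works only through its Fourier core, once $L\ge C_\varepsilon\log\kappa$ (Theorem 1). The number of channels is arbitrary, and each may use a different operator. The theorem covers sources of unrestricted length and circular convolution. Its two leading constants are optimal as the number of channels grows.
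- For two channels and fixed $L$, we determine the cost of avoiding Fourier measurements. It is $\Theta_L(M_x^{1-1/(2L)})$ (Theorem 2).
- In the exact setting of [7], we show that the term $M_x$ can be removed only by filters of generalized SoS form (Theorem 3). We also transfer Theorem 1 to long sources of known length (Theorem 4).

Theorem 1 is in the spirit of the linear Kneser theorem of Hou et al. [8], in which a small product of subspaces forces an invariant structure. Here, each subspace is multiplied by only one sparse polynomial. Our proof adapts the minimal-set induction of Petridis [9], which Lecouvey [10] carried over to subspaces. It also uses a rank perturbation in the style of Flanders [11] and standard tools for supermodular functions [12], [13].

### B. Notations and Organization

Sequences are complex, and $\langle w,y\rangle=\sum_t w[t]y[t]$. The shift is $(Tw)[t]=w[t+1]$, and a filter $x^n$ has the polynomial $X_n(z)=\sum_m x^n[m]z^m$. *Generic* means outside a proper algebraic subset.

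An *exponential space* is a finite-dimensional $T$-invariant subspace $J\subset\mathbb C^{\mathbb Z}$. We write $|J|=\dim J$. These spaces are exactly the kernels of $Q(T)$, for polynomials $Q$ with $Q(0)\ne0$. Such a kernel has dimension $\deg Q$. It is spanned by the sequences $t^i\zeta^t$, where $\zeta$ is a root of $Q$ of multiplicity greater than $i$. Its elements are *exponential polynomials* of order at most $\deg Q$. We call the numbers $\sum_t t^i\zeta^ty[t]$ *generalized Fourier samples* of $y$. Ordinary Fourier samples have $i=0$ and $|\zeta|=1$.

Section II formulates the problem, and Section III proves the structure theorem. Section IV treats sources of known length. Two linear-algebra lemmas are proved in the Appendix.

## II. Problem Formulation

Consider the signals
$$y^n=s*x^n,\qquad n=1,\dots,N,$$
with $N\ge2$. We assume (A1) and one of the two source models below.

- **(A1) Sparse filters:** $x^n$ is supported on a set $S_n\subset\{0,\dots,M_x-1\}$ of size $L$.
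- **(A2) FIR source:** $s$ is an arbitrary finitely supported sequence on $\mathbb Z$.
- **(A2′) FIR source of known length:** $s$ is supported on $\{0,\dots,M_s-1\}$, so that $y^n$ has length $M_y=M_s+M_x-1$.

We write $x=(x^1,\dots,x^N)$ and call $S=(S_1,\dots,S_N)$ its support. Fractions of supports refer to the uniform distribution.

Channel $n$ records $K_n$ measurements $\langle w,y^n\rangle$, whose *rows* $w$ span a space $W_n$. Under (A2), the rows are arbitrary elements of $\mathbb C^{\mathbb Z}$. Exponential rows give the Fourier sampling of [2], and periodic rows give arbitrary measurements of a circular convolution. Finitely supported rows describe a source that outlasts the observation window. Under (A2′), the rows lie in $\mathbb C^{M_y}$. Let
$$\kappa=\sum_nK_n,\qquad V=W_1\oplus\dots\oplus W_N .$$

The data form a linear functional on $V$,
$$z(w)=\sum_n\langle w_n,y^n\rangle=\langle A_xw,s\rangle,\qquad A_xw=\sum_nX_n(T)w_n. \tag{1}$$
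Under (A2′), the sequence $A_xw$ is restricted to $\{0,\dots,M_s-1\}$. We call an element of $\ker A_x$ a *check* of $x$. It is a combination of measurements that vanishes for every source. Filters are *consistent* with given data if they produce those data for some source.

To make the lower bounds strong, we use a weak notion of identifiability. A support $S$ is *identifiable* if, for a set of $x$ on $S$ of positive measure, some source gives data consistent with only finitely many filters on $S$, up to scaling. In particular, the decoder is told the support.

The *core* associated with an exponential space $J$, and its size, are
$$V_J=\bigoplus_n(W_n\cap J),\qquad v(J)=\dim V_J .$$
Core measurements are combinations of the same $|J|$ generalized Fourier samples in every channel. The core is *sufficient for $x$* if it contains all checks of $x$.

**Proposition 1.**

1. *If a core is sufficient for $\hat x$, then $\hat x$ is consistent with given data if and only if it is consistent with the core part of those data.*
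2. *If $S$ is identifiable, then $\dim\ker A_x\ge NL-1$ for every $x$ supported on $S$.*

*Proof.* Sources realize every linear functional on the finite-dimensional space $\operatorname{im}A_{\hat x}$. By (1), $\hat x$ is therefore consistent with $z$ exactly when $z$ vanishes on $\ker A_{\hat x}$. The full scheme and a sufficient core have the same kernel, which proves the first part.

Let $k$ be the minimum of $\dim\ker A_x$ on $S$. Near a generic $x$, the kernel has an analytic basis, so consistency amounts to $k$ analytic equations in $NL$ complex unknowns. If $k\le NL-2$, their solution set has dimension at least two at $x$. It is then not contained in finitely many lines. ∎

Thus, measurements outside a sufficient core cannot rule out a candidate $\hat x$. A change of the source explains whatever values they take.

## III. The Fourier Core of a Compression Scheme

We begin with a toy example with two channels and one measurement per channel. If both rows are $\zeta^t$, then the measurements satisfy $X_2(\zeta)z^1=X_1(\zeta)z^2$ for every source. This is one equation for the filters. If both channels instead record the same time sample, then any two non-proportional filters can produce any pair $(z^1,z^2)$.

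More generally, $A_x$ maps $V_J$ into $J$, so checks exist whenever $v(J)>|J|$. The next theorem shows that this is essentially the only way they arise.

**Theorem 1 (Fourier Core).** *Assume (A1) and (A2). Let $\varepsilon>0$, and suppose that*
$$\rho=1-\frac{\kappa}{M_x}-\varepsilon>0 .$$
*There is an exponential space $J_0$, depending only on the scheme and on $\rho$, with the following properties.*

1. *Its dimension satisfies $|J_0|\le v(J_0)/\rho\le\kappa/\rho$.*
2. *For all but a fraction $\kappa e^{-c\varepsilon^4L}$ of the supports $S$, the core $V_{J_0}$ is sufficient for generic $x$ on $S$. One may take $c=1/36864$.*

*In particular, if a larger fraction of the supports is identifiable, then $v(J_0)\ge NL-1$.*

The proof adds taps at random and shows that the checks outside the core disappear at a geometric rate. It uses two lemmas. The first bounds the average overlap of a subspace with the shifts of another.

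**Lemma 1 (Shift Averaging).** *Let $T$ be an invertible operator on a vector space, and let $\gamma>0$. Let $I$ be a finite-dimensional subspace such that $\dim(I\cap H)\le\gamma\dim H$ for every finite-dimensional invariant subspace $H$. Then, for every finite-dimensional subspace $Z$ and every $M\ge1$,*
$$\frac1M\sum_{m=0}^{M-1}\dim(I\cap T^mZ)\le\Big(\gamma+\frac{\dim I}{M}\Big)\dim Z .$$

The second measures the rank gained from new taps.

**Lemma 2 (Rank Growth).** *Let $A:V\to Y$ and $B_n:W_n\to Y$ be linear maps, and put*
$$U_n=\{u_n:\ u\in\ker A,\ u_1=\dots=u_{n-1}=0\}.$$
*Then $\sum_n\dim U_n=\dim\ker A$. For suitable scalars $c_n$, the map $w\mapsto Aw+\sum_nc_nB_nw_n$ has rank at least $\dim(\operatorname{im}A+\sum_nB_nU_n)$.*

*Proof of Theorem 1.* Put $\eta=\varepsilon/4$.

*Removing the Core:* Choose $J_0=\ker Q(T)$ to maximize $v(J)-\rho|J|$ over all exponential spaces. A maximum exists because $v$ and $|J|$ are nonnegative integers and $v\le\kappa$. Comparison with $J=0$ proves the first claim.

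Replace each $W_n$ by $Q(T)W_n$. The operator $Q(T)$ is surjective on $\mathbb C^{\mathbb Z}$. Hence the preimage $J'$ of an exponential space $J$ is an exponential space of dimension $|J|+|J_0|$. The new core associated with $J$ has size $v(J')-v(J_0)$, which is at most $\rho|J|$ by maximality. Moreover, $Q(T)$ maps a check outside $V_{J_0}$ to a nonzero check of the new scheme. We may therefore assume that
$$v(J)\le\rho|J|\quad\text{for all }J, \tag{2}$$
and it remains to prove that $A_x$ is typically injective.

*A Supermodular Function:* Let $Y$ be the span of all shifts of all rows. This is a finitely generated module over the principal ideal domain $\mathbb C[T,T^{-1}]$. Its torsion part is therefore finite-dimensional, and equals $\ker P(T)$ for some $P$. From now on, $J$ ranges over the exponential spaces in $Y$. They correspond to the finitely many monic divisors of $P$.

Let $E$ index the basis $t^i\zeta^t$ of $\ker P(T)$, and identify $J$ with the subset of $E$ that spans it. Sums, intersections, and dimensions of spaces then become unions, intersections, and cardinalities.

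For a support $S$ with any number of taps, define
$$f_S(J)=\min_{x\text{ on }S}\dim A_x^{-1}(J).$$
A generic $x$ attains all these minima simultaneously. Preimages preserve intersections, and the preimage of a sum contains the sum of the preimages. It follows that
$$f_S(J)+f_S(J')\le f_S(J\cup J')+f_S(J\cap J'). \tag{3}$$
We also have
$$0\le f_S(J')-f_S(J)\le|J'|-|J|\quad\text{for }J\subset J', \tag{4}$$
and $f_{S'}\le f_S$ whenever $S\subset S'$. Our goal is $f_S(0)=0$.

A *round* enlarges $S$ to $S'$ by adding an independent uniform tap $m_n\in\{0,\dots,M_x-1\}$ to each channel. Repeated taps are allowed.

*Gain in One Round:* Suppose that $J$ maximizes $f_S(J)-\beta|J|$, where $\rho+\eta\le\beta\le\rho+2\eta$. We claim that
$$\mathbb E\,[f_S(J)-f_{S'}(J)]\ge\frac\eta2\big(f_S(J)-\rho|J|\big). \tag{5}$$

Fix a generic $x$ on $S$, and work in $Y/J$. Let $I_0$ be the image of $A_x$ there, and let $U_n$ be the spaces of Lemma 2 for this map. Then $\sum_n\dim U_n=f_S(J)$. For every $H=J'/J$ with $J'\supset J$, maximality gives
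$$\dim(I_0\cap H)=f_S(J')-f_S(J)\le\beta\dim H. \tag{6}$$
Set $I_n=I_{n-1}+T^{m_n}U_n$ in $Y/J$, and let $G=\dim I_N-\dim I_0$. Every $I_n$ has dimension at most $\kappa$. By Lemma 2, $G\le f_S(J)-f_{S'}(J)$.

Let $\gamma=\rho+3\eta$ and $H_0=0$. For $n\ge1$, choose $H_n$ to maximize $\dim(I_n\cap H)-\gamma\dim H$ among the finite-dimensional invariant spaces $H\supset H_{n-1}$. By (6), $H_0$ is a maximizer for $I_0$, with value zero. The maximum values do not decrease with $n$, so
$$\gamma\dim H_N\le\dim(I_N\cap H_N)\le\beta\dim H_N+G .$$
Thus $\dim H_N\le G/\eta$.

By maximality, the image of $I_{n-1}$ modulo $H_{n-1}$ satisfies the hypothesis of Lemma 1. Let $\bar U_n$ be the image of $U_n$ in the same quotient. Both images depend only on $m_1,\dots,m_{n-1}$. Passing to a quotient cannot increase the codimension of $I_{n-1}$ in $I_n$. Since $1-\gamma-\kappa/M_x=\eta$, Lemma 1 gives
$$\mathbb E\,[\dim I_n-\dim I_{n-1}\mid m_1,\dots,m_{n-1}]\ge\eta\dim\bar U_n .$$
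Let $J^*\subset Y$ be the preimage of $H_N$. By (2),
$$\sum_n\dim\bar U_n\ge f_S(J)-v(J^*)\ge f_S(J)-\rho|J|-G/\eta .$$
The last two displays give $\mathbb EG\ge\eta(f_S(J)-\rho|J|)-\mathbb EG$, which proves (5).

*A Decreasing Potential:* Inequality (5) cannot be iterated directly, because the maximizing space changes with the new taps. We control this change by averaging over $\beta$. For $0\le u\le\eta$, let
$$\psi_S(u)=\max_J\{f_S(J)-(\rho+\eta+u)|J|\},\qquad F_S=\int_0^\eta\psi_S(u)\,du .$$
By (3), the union of a maximizer at $u$ and a maximizer at $u'\ge u$ is a maximizer at $u$. Hence there is a largest maximizer $J_u$, and it decreases with $u$.

For $e\in E$, let $g(e)$ be the length of the interval $\{u:e\in J_u\}$. For almost every $u$, we have $J_u=\{g>u\}$, and $\psi_S$ has slope $-|J_u|$. Integration by parts gives
$$F_S=\eta\,\psi_S(\eta)+\tfrac12\|g\|_2^2,\qquad \psi_S(\eta)\ge f_S(0)\ge0. \tag{7}$$

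Let $J'_u$ and $g'$ be the corresponding objects for $S'$. Put $\Delta=F_S-F_{S'}$, so that $0\le\Delta\le F_S$. We first show that
$$\|g-g'\|_2^2\le2\Delta. \tag{8}$$
Consider the vectors $p\in[0,\eta]^E$ that are nonincreasing in $i$ for each root $\zeta$. They form a convex set, and their level sets are exponential spaces. On this set, define
$$\Lambda_S(p)=\int_0^\eta f_S(\{p>u\})\,du-(\rho+\eta)\sum_ep(e)-\tfrac12\|p\|_2^2 .$$
The integral is the Lovász extension of $f_S$ and is concave [12]. Indeed, it is the maximum of $\sum_J\lambda_Jf_S(J)$ over weights $\lambda_J\ge0$ with $\sum_J\lambda_J=\eta$ and $\sum_J\lambda_J\mathbf 1_J=p$. To see this, take a maximizer for which $\sum_J\lambda_J|J|^2$ is largest. If two incomparable sets had positive weight, then by (3) we could move weight to their union and intersection and increase this sum. So the weights lie on a chain, which must consist of the level sets of $p$.

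The last two terms of $\Lambda_S(p)$ equal $-\int_0^\eta(\rho+\eta+u)\,|\{p>u\}|\,du$. Therefore $\Lambda_S$ attains its maximum $F_S$ at $g$. Strong concavity now gives
$$F_{S'}=\Lambda_{S'}(g')\le\Lambda_S(g')\le F_S-\tfrac12\|g-g'\|_2^2,$$
which is (8).

Next, let $G_u=f_S(J_u)-f_{S'}(J_u)$. By (4) and $\rho+2\eta\le1$,
$$G_u\le\psi_S(u)-\psi_{S'}(u)+|J_u\setminus J'_u|+|J'_u\setminus J_u| .$$
Multiply by $u$ and integrate. By (7), both $\|g\|_2^2$ and $\|g'\|_2^2$ are at most $2F_S$. The Cauchy–Schwarz inequality and (8) yield
$$\int_0^\eta uG_u\,du\le\eta\Delta+\tfrac12\sum_e|g(e)^2-g'(e)^2|\le3\sqrt{\Delta F_S}.$$
On the other hand, (5) gives $\mathbb EG_u\ge\frac\eta2(\psi_S(\eta)+\eta|J_u|)$. Therefore
$$\mathbb E\int_0^\eta uG_u\,du\ge\frac{\eta^2}{4}\big(\eta\psi_S(\eta)+\|g\|_2^2\big)\ge\frac{\eta^2}4F_S .$$
Comparing the two bounds and applying Jensen's inequality, we obtain
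$$\mathbb E\,F_{S'}\le\Big(1-\frac{\eta^4}{144}\Big)F_S .$$

*Iteration:* The empty support has $F_\emptyset\le\eta\kappa$, and (7) gives $F_S\ge\eta f_S(0)$. After $L$ rounds,
$$\Pr\{f_S(0)\ne0\}\le\mathbb Ef_S(0)\le\kappa e^{-\eta^4L/144}.$$
The $L$ draws in each channel can be completed to a uniform $L$-element set, and additional taps do not increase $f_S(0)$. This proves the second claim. The final statement follows from Proposition 1. ∎

For example, if $\kappa\le M_x/4$, we may take $\varepsilon=1/4$, and the core uses at most twice as many frequencies as it has measurements. For circular convolution, these frequencies are DFT bins.

If no nonzero element of any $W_n$ is an exponential polynomial, the core is empty. For $\kappa<(1-\varepsilon)M_x$ and $L\ge C_\varepsilon\log M_x$, typical filters are then consistent with *every* data vector. This applies to every FIR filter or filter bank, SoS filters included, when the source outlasts the observation window.

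The two numbered claims also hold for real rows, filters, and sources. In that case we take the largest maximizer as $J_0$, which is invariant under conjugation.

The following examples show that the quantities in Theorem 1 are close to optimal.

1. *Number of measurements.* Take $K$ consecutive time samples in each channel. The core is empty, and $A_x$ has rank at most $M_x+K-1$. Checks thus exist once $\kappa=NK\ge\frac N{N-1}M_x$.
2. *Number of frequencies.* Let each $W_n$ be spanned by $K$ consecutive shifts of an impulse train of period $NK-1$. Every $x$ has a nonzero check. A nonzero row vanishes in at most $K-1$ DFT bins, so every sufficient core has $|J|\ge(1-1/N)\kappa$.
3. *Number of taps.* The sampler in Theorem 2 below has an empty core and nonzero checks. It uses $o(M_x)$ samples whenever $L\le\log M_x/(6\log\log M_x)$.

## IV. Guarantees for a Source of Known Length

We now assume (A2′), which is the model of [7].

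### A. The cost of non-Fourier compression

Let $R_mw=(w[m],\dots,w[m+M_s-1])$ be the window of a row that is seen by tap $m$. Then $A_xw=\sum_{n,m}x^n[m]R_mw_n$.

We call a scheme *$D$-free* if no window of a nonzero $w\in W_n$ obeys a recurrence of order less than $D$. Precisely, for $0\le m<M_x$, the $D$ sub-windows of $R_mw$ of length $M_s-D+1$ must be linearly independent.

**Theorem 2 (Non-Fourier Compression).** *Assume (A1) and (A2′).*

1. *(Necessary) For a $D$-free scheme, let $\theta=\kappa(1/M_x+1/D)$. The fraction of identifiable supports is at most $\kappa\theta^L$, and at most $\kappa\theta^{2L-1}$ if $N=2$. In particular, a two-channel $M_x$-free scheme that identifies half of the supports has*
$$\kappa\ge\tfrac12M_x^{1-1/(2L)} .$$
2. *(Sufficient) Let $N=2$, let $M_x\ge2L$ be sufficiently large, and let $M_s\ge5M_x+2L^2$. There is an $M_x$-free scheme that keeps at most*
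$$288L^2M_x^{1-1/(2L)}$$
*time samples per channel and has the following property. For a generic source and all $L$-sparse filters, every consistent $L$-sparse pair satisfies $X_1\hat X_2=X_2\hat X_1$. Hence coprime pairs are distinguished from one another up to scaling and shift, and every support is identifiable.*

*Proof. Necessary Conditions:* We show in the Appendix that, for a $D$-free scheme and subspaces $U\subset W_n$ and $I\subset\mathbb C^{M_s}$,
$$\frac1{M_x}\sum_{m=0}^{M_x-1}\dim\{u\in U:R_mu\in I\}\le\Big(\frac1{M_x}+\frac1D\Big)\dim U\,\dim I. \tag{9}$$

For a set $C$ of channels, let $k_C$ be the generic dimension of the space of checks that use only those channels. For $n\in C$, the projection $U$ of this space to $W_n$ has dimension $k_C-k_{C\setminus n}$.

Add a uniform tap $m$ to channel $n$. This leaves $k_{C\setminus n}$ unchanged. Apply Lemma 2 to the channels in $C$, with channel $n$ listed first, $B_n=R_m$, and the other maps zero. The new value of $k_C-k_{C\setminus n}$ is then at most $\dim\{u\in U:R_mu\in I\}$, where $I$ is the previous image. By (9), its expectation is at most $\theta$ times the old value.

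Add all $L$ taps to one channel at a time, taking $C=\{1,\dots,n\}$. The expected dimension of the final kernel is at most $\sum_nK_n\theta^L$.

For $N=2$, note that $k_{\{n\}}=0$ as soon as channel $n$ has a tap, because $R_m$ is injective on $W_n$. Give one tap to channel 1, then $L$ taps to channel 2, and then $L-1$ more to channel 1. Each of the last $2L-1$ steps contracts the expected dimension of the kernel by $\theta$. In both cases we complete repeated taps as before, and apply Markov's inequality and Proposition 1.

*Sufficient Conditions:* Alon et al. [14, Theorem 1.3(a)] proved that a sufficiently large cyclic group of order $M$ has a subset of size at most $72M^{1-1/k}$ that contains a translate of every $k$-element subset. Take $M=M_x$ and $k=2L$. Let $B$ consist of the integers in $(-M_x,M_x)$ whose residues lie in this subset. Sample both channels on
$$3M_x+B+\{0,\dots,2L^2-1\}.$$
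This set has the stated size. Each window of a nonzero row is nonzero and supported in $[M_x-1,M_s-M_x]$. Its correlation with any nonzero vector of length $M_x$ is therefore nonzero and supported in $[0,M_s-M_x]$. Thus the scheme is $M_x$-free.

We now use cross-convolution as in [1], [2]. Let $\hat x$ be a consistent $L$-sparse pair. There is a $t\in[3M_x,4M_x)$ such that $t+j-m$ is sampled for every tap $m$ of $\hat x$ and every $0\le j<2L^2$. The sequence $y^1*\hat x^2-y^2*\hat x^1$ at the times $t+j$ depends only on the samples. By consistency, it vanishes there. Hence
$$(s*q)[t+j]=0\quad(0\le j<2L^2),\qquad q=x^1*\hat x^2-x^2*\hat x^1 .$$

The vector $q$ has at most $2L^2$ nonzero entries. For a generic source, any $2L^2$ or fewer columns of the matrix $(s[t+j-i])_{j,i}$ are independent, for every such $t$. Indeed, this holds for $s[t]=\sum_{k=1}^{2L^2}k^t$, where the matrix factors into generalized Vandermonde matrices with positive nodes. Therefore $q=0$.

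If $X_1$ and $X_2$ have no common nonzero root, it follows that $\hat X_n=GX_n$ for a Laurent polynomial $G$. This $G$ is a monomial if $\hat x$ is also coprime. It is a constant if $\hat x$ is supported within the support of $x$. ∎

### B. A filter followed by truncation

The architecture of [7] uses a filter $h$ of length $M_h=M_y+K-1$. In each channel, it keeps the $K$ samples of $h*y^n$ for which the two sequences fully overlap. This case has a short direct proof, valid for every $L$.

**Theorem 3 (Necessity of the SoS Form).** *Suppose that $(N-1)K<M_x$ and $M_s\ge3NK$, and that every support is identifiable. Then, apart from its first and last $NK-1$ entries, $h$ agrees with an exponential polynomial of order less than $NK$. If $M_x\ge2NK$, this exponential polynomial is nonzero.*

*Proof.* Let $\tilde h$ be the reversal of $h$, and put $p=NK$. The rows are $t\mapsto\tilde h[t+k]$ for $0\le k<K$. For $0\le a<M_x-(N-1)K$, let $x^n$ be the unit impulse at $a+(n-1)K$. By Proposition 1, $x$ has a nonzero check. That is, some nonzero $q\in\mathbb C^p$ satisfies
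$$\sum_{i=0}^{p-1}q[i]\,\tilde h[a+t+i]=0,\qquad0\le t<M_s .$$
Removing the leading and trailing zeros of $q$ shows that $\tilde h$ agrees on $[a+p-1,a+M_s-1]$ with an exponential polynomial of order less than $p$. Consecutive intervals share $M_s-p\ge2p$ points, so all these exponential polynomials coincide. The intervals cover $[p-1,M_h-p]$.

If $\tilde h$ vanishes on this range and $M_x\ge2p$, then a tap at position $p-1$ affects no measurement. No support containing that tap is identifiable. ∎

For two channels and $M_s\ge 6M_x$, every other filter therefore needs $K\ge M_x$. The count $2L^2+M_x-1$ of [7] is thus optimal for such filters up to an additive $2L^2$.

The recovery experiments in [7] do not conflict with these results. There, the source is known or is first learned from uncompressed data.

### C. General operators

**Theorem 4 (Fourier Core for a Known Source Length).** *Assume (A1) and (A2′).*

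1. *If $M_s>2\kappa M_x$, then Theorem 1 holds with core rows that agree with elements of $J_0$ outside their first and last $\kappa M_x$ entries.*
2. *Let $L\le4\kappa$ and $\min(M_s,M_x)\ge37\kappa^4$. For all but at most $32\kappa^4$ offsets $0\le a\le\min(M_s-1,M_x-4\kappa)$, Theorem 1 holds with $\varepsilon=1/4$ and $\rho=1/2$ for supports in $[a,a+4\kappa)$. Here the core rows agree with elements of $J_0$ on the entire interval $[a,a+4\kappa+M_s-2]$ occupied by the received signals.*

*Proof.* Consider supports in $[a,a+d)$. Stack the rows, extended by zero, into a vector sequence $\mathbf w[t]\in\mathbb C^\kappa$. Define the states
$$\sigma(t)=(\mathbf w[t],\dots,\mathbf w[t+d-1])\in\mathbb C^\nu,\qquad\nu=\kappa d,$$
and let $\Sigma=\operatorname{span}\{\sigma(t):a\le t<a+M_s\}$. A combination of rows is a check of $x$ exactly when an associated linear functional of the state vanishes on $\Sigma$.

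Say that $\sigma'$ succeeds $\sigma$ if the first $d-1$ blocks of $\sigma'$ are the last $d-1$ blocks of $\sigma$. The elements of $\Sigma$ that can be continued for $j$ steps inside $\Sigma$ form a subspace. These subspaces decrease with $j$, and each determines the next, so they are constant for $j\ge\nu$. A state that can be continued for $\nu$ steps can therefore be continued forever. The same holds backward in time.

Suppose now that $t_1\le t_2$ and that $\sigma(t)\in\Sigma$ for $t_1-\nu\le t\le t_2+\nu$. Then some bi-infinite sequence $\tilde{\mathbf w}$ agrees with $\mathbf w$ on $[t_1,t_2+d-1]$ and has all its states in $\Sigma$. Every check of the given scheme is a check of $\tilde{\mathbf w}$ under (A2). Apply Theorem 1 to $\tilde{\mathbf w}$ with filter length $d$, and take as the core those combinations of rows whose extensions lie in $J_0$.

For the first part, take $a=0$, $d=M_x$, $t_1=\nu$, and $t_2=M_s-1-\nu$.

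For the second, take $d=4\kappa$ and $a^*=\min(M_s-1,M_x-d)$. Call a time $t>a^*$ *new* if $\sigma(t)$ is outside the span of $\sigma(a^*),\dots,\sigma(t-1)$. Define new times $t<a^*$ symmetrically. There are at most $2\nu$ new times. Hence, for all but $2\nu^2=32\kappa^4$ offsets, neither $[a-\nu,a)$ nor $[a+M_s,a+M_s+\nu)$ contains a new time. Since $a\le a^*<a+M_s$, all states in these two intervals then lie in $\Sigma$. We may thus take $t_1=a$ and $t_2=a+M_s-1$. ∎

## V. Conclusion

We showed that high compression in blind S-MBD is possible only through generalized Fourier samples. A design or learning procedure that must work for an unknown source can therefore be restricted to choosing frequencies and combinations of them. Without such measurements, the number of samples grows as a power of the filter length, and linearly once the filters have logarithmically many taps.

The results concern exact identification with nonadaptive linear measurements and no prior on the source beyond its length. A large Fourier core is necessary, and we do not claim that every such core suffices. Two quantitative questions remain. For two channels, the largest $\kappa$ for which all checks must lie in a Fourier core is located only between $M_x$ and $2M_x$, asymptotically. For general operators and a known source length, the length requirements of Theorem 4 may not be optimal.

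## Appendix

Lemma 1 and inequality (9) follow from one induction, modeled on [9].

**Lemma 3.** *Let $U$ be finite-dimensional. Let $R_m:U\to Y$, $R'_m:U\to Y'$, and $\pi_i:Y\to Y'$ be linear maps with $\pi_iR_m=R'_{m+i}$ for $0\le m<M$ and $0\le i\le j$. Put $\varphi(Z)=\sum_{m=0}^{M-1}\dim R_m^{-1}(Z)$, and let $\lambda\ge0$. Suppose that $Z$ has the least dimension among the subspaces with $\varphi(Z)>\lambda\dim Z$. Then $Z_j=\pi_0Z+\dots+\pi_jZ$ satisfies*
$$\sum_{m=0}^{M+j-1}\dim(R'_m)^{-1}(Z_j)>\lambda\dim Z_j. \tag{10}$$

*Proof.* The case $j=0$ holds because $(R'_m)^{-1}(\pi_0Z)\supset R_m^{-1}(Z)$ and $\dim\pi_0Z\le\dim Z$.

For $j\ge1$, let $Z'=Z\cap\pi_j^{-1}(Z_{j-1})$. Then $\dim Z_j-\dim Z_{j-1}=\dim Z-\dim Z'$. For $0\le m<M$, the space $R_m^{-1}(Z)$ lies in $(R'_{m+j})^{-1}(Z_j)$. Its intersection with $(R'_{m+j})^{-1}(Z_{j-1})$ is $R_m^{-1}(Z')$. Passing from $j-1$ to $j$ therefore increases the left side of (10) by at least $\varphi(Z)-\varphi(Z')$. This difference is at least $\lambda(\dim Z-\dim Z')$, trivially if $Z'=Z$ and by minimality otherwise. ∎

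*Proof of Lemma 1.* The operators $T$ and $T^{-1}$ have the same finite-dimensional invariant subspaces. It is thus enough to prove
$$\sum_{m=0}^{M-1}\dim(T^mI\cap Z)\le\lambda\dim Z,\qquad\lambda=\gamma M+\dim I .$$
Take a counterexample $Z$ of least dimension, which is nonzero. Apply Lemma 3 with $U=I$, $R_m=R'_m=T^m$, and $\pi_i=T^i$.

If the spaces $Z_j$ increase strictly forever, then (10) gives $(M+j)\dim I>\lambda(j+1)$ for all $j$. This contradicts $\lambda>\dim I$.

Otherwise, let $j$ be the first index with $Z_{j+1}=Z_j$. Then $Z_j$ is invariant and $\dim Z_j\ge j+1$. The left side of (10) equals
$$(M+j)\dim(I\cap Z_j)\le\gamma M\dim Z_j+j\dim I\le\lambda\dim Z_j,$$
which is again a contradiction. ∎

*Proof of (9).* Let $R'_m$ and $\pi_i$ extract the windows of length $M_s-D+1$ that start at $m$ and $i$, respectively. Apply Lemma 3 to a counterexample $Z$ of least dimension, with $M=M_x$, $j=D-1$, and $\lambda=(1+M_x/D)\dim U$. Since $\varphi(Z)>0$, the space $Z$ contains a window of a nonzero element of $U$. The scheme is $D$-free, so $\dim Z_{D-1}\ge D$. Then (10) gives $(M_x+D-1)\dim U>(M_x+D)\dim U$, which is impossible. ∎

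*Proof of Lemma 2.* The spaces $U_n$ are the successive quotients of a filtration of $\ker A$, so their dimensions sum to $\dim\ker A$.

Let $A_\tau w=Aw+\sum_n\tau^nB_nw_n$. As $\tau\to0$, we have $A_\tau w\to Aw$ for every $w$. If $u\in\ker A$ and $u_1=\dots=u_{n-1}=0$, then $\tau^{-n}A_\tau u\to B_nu_n$. Choose a basis of $\operatorname{im}A+\sum_nB_nU_n$ among these limits. The approximating vectors lie in $\operatorname{im}A_\tau$, and they are independent for small $\tau\ne0$. ∎
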